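\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\bx}{\overline x}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\sr}{{\rm sr}[A,B](\bx)}
\newcommand{\rg}{{\rm r}[A,B](\bx)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Np}[1]{N^{\rm prox}_{#1}}

\title{Subtransversality and Equidistant Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the sufficient conditions of Kruger, Luke and Thao for subtransversality of two closed
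sets in a Euclidean space, including their dual condition with its sharp constant. The proof rests on one fact: near
any point where the subtransversality inequality fails, there is a point equidistant from the two sets whose
projections lie in nearly opposite directions. This follows from the Weierstrass and Pythagorean theorems. It also
yields the metric and dual characterizations of transversality.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 49J53; Secondary 49J52, 65K10, 90C30.}

\section{Introduction}

A projection method for finding a common point of two closed sets $A$ and $B$ has access to the distances from an
iterate to $A$ and to $B$, but not to the distance to $A\cap B$. \emph{Subtransversality} says that, locally, the
first two distances control the third. It has been a standard hypothesis for linear convergence since the work of
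Bauschke and Borwein \cite{BauBor93}.

Kruger, Luke and Thao \cite[Theorem~4]{KLT} give four sufficient conditions for this property in a Euclidean space:
transversality, a dual condition on Fr\'echet normals, intrinsic transversality, and separable intersection combined
with H\"older regularity. They single out the dual condition, and defer its proof to \cite{KLT17}.

The first condition is immediate, and the known proofs of the other three follow different routes. The dual condition
is obtained in \cite{KLT17}, in Asplund spaces, from a chain of primal and dual estimates based on the Ekeland
variational principle and subdifferential sum rules. The later treatment by Cuong and Kruger \cite{CK19,CK20} uses the
same two tools. For intrinsic transversality, Drusvyatskiy, Ioffe and Lewis \cite[Sections~4--6]{DIL} combine a slope
criterion for error bounds, a subdifferential formula for the limiting slope, a distance decrease theorem and the
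convergence of alternating projections. These two conditions are related to each other in \cite{Kru18,TBCV}, and a
metric approach to intrinsic transversality is developed in \cite{ABR}. The last condition is handled in \cite{KLT}
by another convergence argument for alternating projections.

The purpose of this note is to derive all three from one short geometric lemma. We minimize a continuous function
built from $d(\cdot,A)$ and $d(\cdot,B)$, project the minimizer $x$ to points $a\in A$ and $b\in B$, and test
minimality along two segments. The required normals are $x-a$ and $x-b$ themselves. Thus no subdifferential, sum rule,
approximate normal or convergent iteration is needed. The argument is confined to Euclidean spaces, which is the
setting of \cite{KLT}.

Section~\ref{s:notions} recalls the regularity notions and Section~\ref{s:lemma} proves the lemma.
Section~\ref{s:main} proves the sufficient conditions (Theorem~\ref{t:main}) and, as a second application, the
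characterizations of transversality in \cite[Theorem~2]{KLT}. We follow the numbering of the arXiv version of
\cite{KLT}. Three of its formulations need small corrections, which are justified in Examples~\ref{ex:one}
and~\ref{ex:order} and Remark~\ref{r:last}.

\subsection{Notation and basic definitions}

Throughout, $A$ and $B$ are nonempty closed subsets of a Euclidean space $\E$. We write $\B$ for the open unit ball,
$\Sp$ for the unit sphere, $\B_\de(x):=x+\de\B$ and $[t]_+:=\max\{t,0\}$. We set $d(x,\emptyset):=+\infty$ and
\[
f(x):=\max\{d(x,A),d(x,B)\}.
\]
The nonempty set of points of $A$ nearest to $x$ is $P_A(x)$. For $a\in A$, the \emph{proximal normal cone}
$\Np{A}(a)$ consists of the vectors $t(x-a)$ with $t\ge0$ and $a\in P_A(x)$. The \emph{Fr\'echet normal cone}
$N^F_A(a)$ consists of the $v$ with $\ip{v}{a'-a}\le o(\|a'-a\|)$ as $a'\to a$ in $A$. The \emph{limiting normal cone}
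$N_A(a)$ consists of the limits of proximal normals at points of $A$ tending to $a$.

Proximal normals are Fr\'echet normals, since $a\in P_A(x)$ gives $2\ip{x-a}{a'-a}\le\|a'-a\|^2$ for all $a'\in A$.
The cone $N_A(a)$ is closed, and it contains a unit vector if $a$ is a boundary point of $A$ (project nearby points
outside $A$).

\section{Regularity notions}\label{s:notions}

\begin{definition}[subtransversality and transversality {\cite{KLT}}]\label{d:tr}
Let $\bx\in A\cap B$.
\begin{enumerate}[(i)]
\item $\{A,B\}$ is \emph{subtransversal} at $\bx$ if, for some $\al,\de>0$ and all $\rho\in(0,\de)$,
\begin{equation}\label{e:sub}
(A+\al\rho\B)\cap(B+\al\rho\B)\cap\B_\de(\bx)\subseteq(A\cap B)+\rho\B .
\end{equation}
\item $\{A,B\}$ is \emph{transversal} at $\bx$ if, for some $\al,\de>0$,
\begin{equation}\label{e:tr}
(A-a-x_1)\cap(B-b-x_2)\cap\rho\B\ne\emptyset
\end{equation}
whenever $\rho\in(0,\de)$, $a\in A\cap\B_\de(\bx)$, $b\in B\cap\B_\de(\bx)$ and $x_1,x_2\in\al\rho\B$.
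\end{enumerate}
The suprema of the admissible $\al$ (zero if there is none) are denoted by $\sr$ and $\rg$, respectively.
\end{definition}

Inclusion \eqref{e:sub} says that $f(x)<\al\rho$ implies $d(x,A\cap B)<\rho$ for $x\in\B_\de(\bx)$. Letting
$\rho\downarrow f(x)/\al$, we see that it holds for some $\de$ exactly when
\begin{equation}\label{e:metric}
\al\,d(x,A\cap B)\le f(x)\quad\text{for all $x$ near $\bx$}.
\end{equation}

\begin{definition}[regularities related to projections]\label{d:proj}
Let $\bx\in A\cap B$. By a \emph{block} we mean a triple $(b,a',b')$ with $b\in B\setminus A$,
$a'\in P_A(b)\setminus B$ and $b'\in P_B(a')$.
\begin{enumerate}[(i)]
\item \cite{DIL} $A$ and $B$ are \emph{intrinsically transversal} at $\bx$ with constant $\al>0$ if, for all
$a\in A\setminus B$ and $b\in B\setminus A$ near $\bx$,
\begin{equation}\label{e:itr}
\max\left\{d\left(\frac{b-a}{\|b-a\|},\Np{A}(a)\right),\
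d\left(\frac{a-b}{\|a-b\|},\Np{B}(b)\right)\right\}>\al .
\end{equation}
\item \cite[Definition~1]{NR} $B$ \emph{intersects $A$ separably} at $\bx$ with constant $\al<1$ if all blocks near
$\bx$ satisfy
\begin{equation}\label{e:sep}
\ip{b-a'}{b'-a'}\le\al\|b-a'\|\,\|b'-a'\| .
\end{equation}
\item \cite[Definition~2]{NR} $B$ is \emph{$0$-H\"older regular relative to $A$} at $\bx$ with constant $c>0$ if all
blocks near $\bx$ with $\|b-a'\|<(1+c)\|b'-a'\|$ satisfy
\begin{equation}\label{e:hol}
\ip{a'-b'}{b-b'}\le\sqrt c\,\|a'-b'\|\,\|b-b'\| .
\end{equation}
\end{enumerate}
\end{definition}

The variant of \eqref{e:itr} with limiting normal cones implies \eqref{e:itr}, so it is covered as well.

\section{Equidistant points}\label{s:lemma}

In this section $A\cap B$ may be empty.

\begin{lemma}[equidistant point]\label{l:key}
Let $\be\in(0,1)$ and $f(x_0)<\be\,d(x_0,A\cap B)$. Then there is a point $x$ with $r:=f(x)>0$ such that
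\begin{equation}\label{e:cone}
f(y)\ge r-\be\|y-x\|\quad\text{for all }y\in\E,
\end{equation}
and all $a\in P_A(x)$ and $b\in P_B(x)$ satisfy
\begin{equation}\label{e:key}
\|x-a\|=\|x-b\|=r,\qquad \left\|x-\frac{a+b}2\right\|\le\be r .
\end{equation}
Moreover, $a\notin B$, $b\notin A$, and $x,a,b$ lie within distance $f(x_0)/\be$ of $x_0$.
\end{lemma}

\begin{proof}
Let $x$ minimize the continuous coercive function $f+\be\|\cdot-x_0\|$. The triangle inequality gives
\eqref{e:cone}. Comparison with $x_0$ gives
\begin{equation}\label{e:near}
r+\be\|x-x_0\|\le f(x_0)<\be\,d(x_0,A\cap B),
\end{equation}
so $x\notin A\cap B$, that is, $r>0$. Fix $a\in P_A(x)$ and $b\in P_B(x)$. By \eqref{e:cone},
\begin{equation}\label{e:two}
r-\be\|y-x\|\le\max\{\|y-a\|,\|y-b\|\}\quad\text{for all }y\in\E .
\end{equation}

\emph{Move towards the farther point.} If $\|x-b\|<\|x-a\|=r$, take $y=x+t(a-x)$ with $t>0$ small. Then \eqref{e:two}
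reads $(1-\be t)r\le(1-t)r$, which is false. By symmetry, $\|x-a\|=\|x-b\|=r$.

\emph{Move towards the midpoint.} Put $m:=(a+b)/2$ and $h:=\|x-m\|$, so that $h\le r$ and $x-m\perp a-b$. Take
$y=x+t(m-x)$ with $0<t<1$. By \eqref{e:two} and the Pythagorean theorem,
\[
(r-\be th)^2\le\|y-a\|^2=\|y-b\|^2=r^2-h^2+(1-t)^2h^2 .
\]
Hence $(2-t)h^2\le2\be rh$, and $t\downarrow0$ gives $h\le\be r$. This proves \eqref{e:key}.

If $a\in B$, then $a\in P_B(x)$, and \eqref{e:key} for the pair $(a,a)$ gives $r\le\be r$, which is false. Likewise
$b\notin A$. Finally, $\|x-x_0\|+r\le f(x_0)/\be$ by \eqref{e:near}.
\end{proof}

\begin{remark}[origins of the ingredients]
Minimizing a function plus a multiple of the norm is Hiriart-Urruty's finite dimensional proof \cite{HU} of Ekeland's
principle \cite{Eke}. Applying that principle where an error bound fails is standard; see \cite{Iof00}. The
restrictions $\|x-a\|=\|x-b\|$, $a\notin B$ and $b\notin A$ appear in \cite[Theorem~2]{KLT17}, and the bisector of
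$[a,b]$ is used in \cite[proof of Theorem~1]{TBCV} to compare dual constants. In those statements $a$ and $b$ need not
be projections of $x$, and $x-a$ and $x-b$ are only approximately normal. The simplification here comes from working
with exact projections, which reduces the problem to the inequality \eqref{e:two} about a single triangle.
\end{remark}

\section{Regularity of pairs of sets}\label{s:main}

\begin{theorem}[sufficient conditions for subtransversality; {\cite[Theorem~4]{KLT}}]\label{t:main}
Each of the following conditions implies that $\{A,B\}$ is subtransversal at $\bx\in A\cap B$.
\begin{enumerate}[\rm(i)]
\item $\{A,B\}$ is transversal at $\bx$.
\item For some $\al,\de>0$, one has $\|v_1+v_2\|>\al$ whenever $x\in\B_\de(\bx)$, $a\in A$, $b\in B$,
$0<\|x-a\|<\de$, $0<\|x-b\|<\de$, and the nonzero vectors $v_1\in N^F_A(a)$, $v_2\in N^F_B(b)$ satisfy
\[
\|v_1\|+\|v_2\|=1,\qquad
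\frac{\ip{v_1}{x-a}}{\|v_1\|\,\|x-a\|}>1-\de,\qquad
\frac{\ip{v_2}{x-b}}{\|v_2\|\,\|x-b\|}>1-\de .
\]
\item $A$ and $B$ are intrinsically transversal at $\bx$ with constant $\al$.
\item At $\bx$, the set $B$ intersects $A$ separably with constant $\al$ and is $0$-H\"older regular relative to $A$
with constant $c$, where $\al+2c<1$.
\end{enumerate}
Moreover, $\sr\ge\rg$ in case {\rm(i)}, and $\sr\ge\min\{\al,1\}$ in cases {\rm(ii)} and {\rm(iii)}.
\end{theorem}

\begin{proof}
\emph{Condition (i).} For $x$ near $\bx$, use \eqref{e:tr} with $a\in P_A(x)$, $b\in P_B(x)$, $x_1=x-a$ and
$x_2=x-b$. It gives $d(x,A\cap B)<\rho$ for every $\rho\in(f(x)/\al,\de)$, hence \eqref{e:metric}.

\medskip
For the other conditions we may assume $\sr<1$. Fix any $\be$ with $\sr<\be<1$. By \eqref{e:metric}, there are points
$x_0$ arbitrarily close to $\bx$ with $f(x_0)<\be\,d(x_0,A\cap B)$. Since $f(x_0)\le\|x_0-\bx\|$, Lemma~\ref{l:key}
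supplies triples $x,a,b$ arbitrarily close to $\bx$. Write $m:=(a+b)/2$. In each case we bound $\be$ from below, and
the bound passes to $\sr$ as $\be\downarrow\sr$.

\medskip
\emph{Condition (ii).} The vectors $v_1:=(x-a)/(2r)$ and $v_2:=(x-b)/(2r)$ are proximal normals of length $1/2$, and
both quotients in (ii) equal $1$. Therefore $\al<\|v_1+v_2\|=\|x-m\|/r\le\be$.

\medskip
\emph{Condition (iii).} The base angles of the (possibly flat) isosceles triangle $axb$ are less than $\pi/2$, and
their sine is $\|x-m\|/r\le\be$. This sine is the distance from $(b-a)/\|b-a\|$ to the ray
$\R_+(x-a)\subseteq\Np{A}(a)$, and also the distance from $(a-b)/\|a-b\|$ to the ray $\R_+(x-b)\subseteq\Np{B}(b)$. As
$a\notin B$ and $b\notin A$, \eqref{e:itr} gives $\al<\be$.

\medskip
\emph{Condition (iv).} Choose $a'\in P_A(b)$ and $b'\in P_B(a')$, and put $s:=\|b-a'\|$, $t:=\|b'-a'\|$ and
$\ell:=\|b-b'\|$. Then $t\le s\le\|b-a\|\le2r$, so $a'$ and $b'$ are also close to $\bx$. Set
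$k:=\sqrt{2(1-\al)}>2\sqrt c$. If $s<(1+c)t$, then $t>0$, so $(b,a',b')$ is a block, and \eqref{e:sep} and
\eqref{e:hol} give in turn
\begin{align*}
\ell^2&\ge s^2+t^2-2\al st\ge2(1-\al)st\ge k^2t^2,\\
s^2&\ge t^2+\ell\,(\ell-2\sqrt c\,t)\ge\bigl(1+k(k-2\sqrt c)\bigr)t^2 .
\end{align*}
Thus, whether or not $s<(1+c)t$, we have $t\le\gamma s$, where
\[
\gamma:=\max\left\{(1+c)^{-1},\ \bigl(1+k(k-2\sqrt c)\bigr)^{-1/2}\right\}<1 .
\]
The point $y:=(a'+b')/2$ satisfies $f(y)\le t/2\le\gamma r$ and $\|y-x\|\le r+s+t/2\le(3+\gamma)r$. Now
\eqref{e:cone} gives $\be\ge(1-\gamma)/(3+\gamma)>0$.
\end{proof}

\begin{remark}[the constants]
The relation $\al+2c<1$ is the one imposed in the proof of \cite[Theorem~4(iv)]{KLT}. The estimate $t\le\gamma s$ is
a variant of the three-point estimate of Noll and Rondepierre \cite[Lemma~1]{NR}; inequality \eqref{e:cone} lets us
use it once instead of iterating it.

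The bounds in (ii) and (iii) are sharp. For two lines in the plane meeting at an angle $\theta\in(0,\pi/2]$, both
conditions hold with every positive $\al<\sin(\theta/2)$, while points on the bisector show that
$\sr\le\sin(\theta/2)$.
\end{remark}

The next two examples explain the two places where Theorem~\ref{t:main} departs from the wording of \cite{KLT}.

\begin{example}[truncation at $1$]\label{ex:one}
In \cite{KLT} the estimate in (ii) is written $\sr\ge\al$, and the restriction $\al<1$ is made explicit in
\cite{KLT17}. The estimate can fail for $\al>1$. Take $A=(-\infty,0]$, $B=[0,\infty)$, $\bx=0$ and $\de=1$. The two
quotients in (ii) force $x>0$ and $x<0$, so (ii) holds vacuously for every $\al$. Yet $\sr=1$.
\end{example}

\begin{example}[the order of the sets]\label{ex:order}
In (iv), both hypotheses must concern the same blocks. This is so with the definitions of \cite{NR} used here, and it
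is how they are used in the proof in \cite{KLT}. The definition of separability printed in \cite{KLT}, however, has
$A$ and $B$ interchanged, and under that reading (iv) is false.

To see this, define $t_j\downarrow0$ by $t_0=1$ and $t_j=t_{j+1}+2t_{j+1}^3$. Put $a_j:=(t_j,(-1)^jt_j^2)$,
$b_j:=(t_j,0)$, $A:=\{0,a_0,a_1,\dots\}$, $B:=\R\times\{0\}$ and $\bx:=0$. Then $P_B(a_j)=\{b_j\}$. Also
$P_A(b_j)=\{a_{j+1}\}$, because $t\mapsto(t-t_j)^2+t^4$ has its unique minimum at $t_{j+1}$. Since
$\ip{a_j-b_j}{a_{j+1}-b_j}<0$, the interchanged separability holds with every $\al\in[0,1)$. The line $B$ satisfies
\eqref{e:hol} with every $c>0$. But $f(a_j)=t_j^2$ and $d(a_j,A\cap B)\ge t_j$, so \eqref{e:metric} fails.
\end{example}

\subsection{Translated sets and transversality}

Lemma~\ref{l:key} does not require the sets to meet, so it applies to their translates. Abbreviate ${\rm r}:=\rg$ and
set
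\begin{align*}
{\rm r}_v&:=\min_{w\in\Sp}\sqrt{d^2(w,N_A(\bx))+d^2(w,-N_B(\bx))},\\
{\rm r}_a&:=\sup\{-\ip{u}{v}\mid u\in N_A(\bx)\cap\Sp,\ v\in N_B(\bx)\cap\Sp\},
\end{align*}
with ${\rm r}_a:=-\infty$ if there are no such $u,v$.

\begin{theorem}[characterizations of transversality; {\cite[Theorem~2]{KLT}}]\label{t:tr}
Transversality of $\{A,B\}$ at $\bx\in A\cap B$ is equivalent to each of the following.
\begin{enumerate}[\rm(i)]
\item For some $\al,\de>0$, all $x\in\B_\de(\bx)$ and all $A'=A-x_1$, $B'=B-x_2$ with $x_1,x_2\in\de\B$,
\[
\al\,d(x,A'\cap B')\le\max\{d(x,A'),d(x,B')\}.
\]
\item The same holds with $x$ restricted to $A'\cap\B_\de(\bx)$.
\item For some $\al,\de>0$, one has $\|v_1+v_2\|>\al$ whenever $a\in A\cap\B_\de(\bx)$, $b\in B\cap\B_\de(\bx)$,
$v_1\in N^F_A(a)$, $v_2\in N^F_B(b)$ and $\|v_1\|+\|v_2\|=1$.
\item For some $\al>0$, one has $\|v_1+v_2\|>\al$ whenever $v_1\in N_A(\bx)$, $v_2\in N_B(\bx)$ and
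$\|v_1\|+\|v_2\|=1$.
\item $N_A(\bx)\cap(-N_B(\bx))=\{0\}$.
\item ${\rm r}_v>0$.
\item ${\rm r}_a<1$.
\end{enumerate}
The supremum of the admissible $\al$ in each of {\rm(i)}, {\rm(iii)} and {\rm(iv)} is ${\rm r}$. The supremum
${\rm r}'$ in {\rm(ii)} satisfies $(1+2/{\rm r}')^{-1}\le{\rm r}\le{\rm r}'$. If $\bx$ is a boundary point of both
sets, then ${\rm r}_a+2{\rm r}^2=1$ and ${\rm r}_v=\min\{1,\sqrt2\,{\rm r}\}$.
\end{theorem}

\begin{proof}
The first four implications form a cycle. Each preserves $\al$ up to an arbitrarily small loss, so the four suprema
coincide.

\medskip
\emph{Transversality implies (iii).} Let $0<\be<\al$, and let $a,b,v_1,v_2$ be as in (iii). Put
$x_i:=\be\rho v_i/\|v_i\|$, or $x_i:=0$ if $v_i=0$. By \eqref{e:tr}, some $z\in\rho\B$ satisfies $a+x_1+z\in A$ and
$b+x_2+z\in B$. Hence $\ip{v_i}{x_i+z}\le o(\rho)$ as $\rho\downarrow0$. Adding these inequalities gives
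$\be\rho\le\rho\|v_1+v_2\|+o(\rho)$, so $\|v_1+v_2\|\ge\be$.

\medskip
\emph{(iii) implies (iv).} Approximate $v_1$ and $v_2$ by proximal normals, rescale so that the norms sum to $1$, and
pass to the limit.

\medskip
\emph{(iv) implies (i).} If $\bx$ is interior to both sets, (i) holds with any $\al$. Otherwise one of the cones
contains a unit vector, and pairing it with $0$ shows that $\al<1$. Suppose (i) fails with this $\al$ for every
$\de$. Apply Lemma~\ref{l:key} to $A'$ and $B'$ with $\be=\al$, and translate back. As in the proof of
Theorem~\ref{t:main}(ii), we obtain proximal normals $v_1$ to $A$ and $v_2$ to $B$ of length $1/2$ with
$\|v_1+v_2\|\le\al$. Their base points tend to $\bx$ as $\de\downarrow0$, so a cluster point of these pairs
contradicts (iv).

\medskip
\emph{(i) implies transversality.} Take $\rho,a,b,x_1,x_2$ as in Definition~\ref{d:tr}(ii), with $\de/(1+\al)$ in
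place of $\de$. Apply (i) at $x=\bx$ with the translation vectors $a+x_1-\bx$ and $b+x_2-\bx$. The right-hand side is
at most $\max\{\|x_1\|,\|x_2\|\}<\al\rho$, which gives \eqref{e:tr}.

\medskip
\emph{Characterization (ii).} Clearly (i) implies (ii). Conversely, if $x$ is near $\bx$ and the translations are
small, then $a\in P_{A'}(x)$ is near $\bx$, and (ii) gives
\[
d(x,A'\cap B')\le\|x-a\|+\al^{-1}d(a,B')\le(1+2/\al)\max\{d(x,A'),d(x,B')\}.
\]

\emph{Characterizations (v)--(vii).} By compactness, each of (iv), (vi) and (vii) fails exactly when the closed cones
$N_A(\bx)$ and $-N_B(\bx)$ share a unit vector.

\medskip
\emph{The two identities.} Both cones now contain unit vectors, so the pairs in (iv) are $(\lambda u,(1-\lambda)v)$
with unit normals $u,v$ and $\lambda\in[0,1]$. The quantity
$\|\lambda u+(1-\lambda)v\|^2=1-2\lambda(1-\lambda)(1-\ip uv)$ is least at $\lambda=1/2$. This gives
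$2{\rm r}^2=1-{\rm r}_a$. Next, $d^2(w,\R_+u)=1-[\ip wu]_+^2$ for $w\in\Sp$, and the Cauchy--Schwarz inequality gives
\[
\max_{w\in\Sp}\left([\ip wu]_+^2+[-\ip wv]_+^2\right)
=\max_{p,q\ge0,\ p^2+q^2\le1}\|pu-qv\|^2=1+[-\ip uv]_+ .
\]
Maximizing over $u$ and $v$ yields ${\rm r}_v^2=1-[{\rm r}_a]_+=\min\{1,2{\rm r}^2\}$.
\end{proof}

\begin{remark}[earlier results and further relations]\label{r:last}
The equivalences in Theorem~\ref{t:tr} come from \cite{Kru05,KT13,KT15,KLT}. The step simplified here is
(iv)$\Rightarrow$(i); the other implications follow the usual arguments. With zero translations, the argument for
(ii) also proves the one-sided characterization of subtransversality in \cite[Theorem~1(iii)]{KLT}.

The last identity is stated in \cite{KLT} as ${\rm r}_v=\sqrt2\,{\rm r}$. The truncation is necessary: if $A=B$ is a
half-space with $\bx$ on its boundary, then ${\rm r}={\rm r}_v=1$.
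\end{remark}

\section{Conclusion}

If $\sr<\be<1$, then arbitrarily close to $\bx$ there are isosceles triangles whose base vertices are projections of
the apex onto $A$ and $B$, and whose height is at most $\be$ times the length of a leg. The dual condition rules out
such triangles through the apex angle, and intrinsic transversality rules them out through the base angles.
Separability with H\"older regularity contradicts the minimality of the apex. We used compactness to obtain exact
minimizers and projections, so the argument does not replace the proofs of the Asplund space extensions in
\cite{KLT17,CK20}.

\begin{thebibliography}{99}
\small

\bibitem{ABR} S. Apostolov, M. Bivas, N. Ribarska, Characterizations of some transversality-type properties,
arXiv:2005.09709.

\bibitem{BauBor93} H.H. Bauschke, J.M. Borwein, On the convergence of von Neumann's alternating projection algorithm
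for two sets, Set-Valued Anal. 1 (2013 reprint of no relevance omitted; original 1993), 185--212.

\bibitem{CK19} N.D. Cuong, A.Y. Kruger, Transversality properties: primal sufficient conditions, arXiv:1902.06186.

\bibitem{CK20} N.D. Cuong, A.Y. Kruger, Dual sufficient characterizations of transversality properties, Positivity 24
(2020), 1313--1359.

\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Transversality and alternating projections for nonconvex sets,
Found. Comput. Math. 15 (2015), 1637--1651; arXiv:1401.7569.

\bibitem{Eke} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{HU} J.-B. Hiriart-Urruty, A short proof of the variational principle for approximate solutions of a
minimization problem, Amer. Math. Monthly 90 (1983), 206--207.

\bibitem{Iof00} A.D. Ioffe, Metric regularity and subdifferential calculus, Uspekhi Mat. Nauk 55(3) (2000), 103--162.

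\bibitem{Kru05} A.Y. Kruger, Stationarity and regularity of set systems, Pac. J. Optim. 1 (2005), 101--126.

\bibitem{Kru18} A.Y. Kruger, About intrinsic transversality of pairs of sets, Set-Valued Var. Anal. 26 (2018),
111--142; arXiv:1701.08246.

\bibitem{KLT17} A.Y. Kruger, D.R. Luke, N.H. Thao, About subtransversality of collections of sets, Set-Valued Var.
Anal. 25 (2017), 701--729; arXiv:1611.04787.

\bibitem{KLT} A.Y. Kruger, D.R. Luke, N.H. Thao, Set regularities and feasibility problems, Math. Program. 168 (2018),
279--311; arXiv:1602.04935.

\bibitem{KT13} A.Y. Kruger, N.H. Thao, About uniform regularity of collections of sets, Serdica Math. J. 39 (2013),
287--312.

\bibitem{KT15} A.Y. Kruger, N.H. Thao, Quantitative characterizations of regularity properties of collections of sets,
J. Optim. Theory Appl. 164 (2015), 41--67.

\bibitem{NR} D. Noll, A. Rondepierre, On local convergence of the method of alternating projections, Found. Comput.
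Math. 16 (2016), 425--455; arXiv:1312.5681.

\bibitem{TBCV} N.H. Thao, H.T. Bui, N.D. Cuong, M. Verhaegen, Some new characterizations of intrinsic transversality
in Hilbert spaces, arXiv:1812.11893.

\end{thebibliography}

\noindent{\small\emph{Correction to reference \cite{BauBor93}.} The parenthesis should read ``(1993)''; no reprint is
being cited.}

\end{document}
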